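# Almost Every Interpolating ReLU Network Generalizes, at Any Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that random interpolators of ReLU networks generalize at a rate that does not depend on the size of the network. A student of arbitrary width and depth is fitted exactly to $n$ noiseless real labels, produced by a small teacher on a polytope in $\mathbb R^d$, $d\ge2$. If the teacher has no constant piece, then almost every interpolator coincides with the teacher outside a set of probability $O((\log n)^{d-1}/n)$. The constant depends only on the number of teacher parameters and on the input distribution. The rate is optimal, and the condition on the teacher cannot be dropped. For leaky ReLU, no condition on the teacher is needed. Under a spectral norm constraint we also obtain a width-independent sample complexity that is polynomial in the size of the teacher. The proofs rest on a rigidity theorem: if the parameter gradients at a set of inputs have rank $c$, and backpropagation reaches the first layer at each of them, then these inputs lie in at most $2^{c-1}$ activation regions, however large the network is.

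## 1 Introduction

A large neural network can fit its training data in many ways, and some of them predict badly (Zhang et al., 2017). The good predictions seen in practice are usually credited to the optimizer. A competing explanation is that good interpolators are far more abundant than bad ones, so that even a randomly chosen interpolator generalizes (Valle-Pérez et al., 2019; Chiang et al., 2023).

Yoshida, Ishikawa and Imaizumi (2025) gave this explanation a geometric form. For analytic models, they showed that almost every interpolator equals the teacher once the sample size exceeds the codimension of the set of teacher-equivalent parameters. Their theory excludes ReLU, and for nonlinear networks their bound grows linearly with the width of the student. The bounds of Buzaglo et al. (2024) and of Madhow and Wang (2026) cover ReLU, but they also grow with the student. For a fixed sample, all of these bounds become vacuous when the network is large enough. Thus they leave open the following question:

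> *Does a random interpolator still generalize when the sample is fixed and the network is made arbitrarily wide and deep?*

### 1.1 Our Result

We answer the question positively for ReLU and leaky ReLU networks, in the noiseless regression setting of Yoshida et al. and with their notion of a random interpolator.

**Theorem 1 (Informal statement of Theorem 4).** *Let the inputs be uniform on a cube in $\mathbb R^d$, $d\ge 2$, and let the teacher be a ReLU network with no constant piece. With high probability over the sample, for all sufficiently large students at once, almost every interpolator satisfies*

$$\mathbb P_x\big(\text{student}(x)\ne\text{teacher}(x)\big)\le C(\text{teacher size})\cdot\frac{(\log n)^{d-1}}{n}.$$

There is no restriction on the magnitude of the weights, and the sampling distribution needs no special scaling. Our contributions are as follows.

1. We determine the structure of typical interpolators. Apart from boundedly many points, the sample lies in boundedly many activation regions, and every hidden layer has bounded rank on it. These bounds depend only on the teacher (Proposition 2 and Theorem 3).
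2. We prove the bound above (Theorem 4), and a width-independent bound on the squared error that is polynomial in the size of the teacher (Theorem 5).
3. We transfer both bounds to the Guess and Check algorithm in the limit of small tolerance (Proposition 6).
4. We show that the rate is optimal, that "almost every" cannot be replaced by "every", and that the conclusion fails for tanh (Section 5).

### 1.2 Related Works

**Generalization ability of interpolators.** Write $m_\ell$ and $m^*_\ell$ for the widths of the student and the teacher. Yoshida et al. (2025) need about $\sum_\ell m_\ell^*m_{\ell-1}$ samples. Buzaglo et al. (2024) obtain the same order for quantized classifiers, and the order $\sum_\ell(m^*_\ell m^*_{\ell-1}+m_\ell)$ if each neuron has a scale parameter. For continuous weights, Madhow and Wang (2026) obtain a rate proportional to the product of the numbers of neurons in the two networks. The last two works compare volumes of parameter sets. We compare dimensions, which requires real-valued labels, so our results do not imply theirs.

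Vaintrob and Hänni (2026) prove width-robust learnability for a Gaussian prior in the mean-field scaling, with bounded activations, Boolean inputs and fixed depth. In the standard scaling with a fixed noise level, the posterior of a wide network tends to that of a Gaussian process (Hron et al., 2020). We take the limits in the other order, by requiring exact interpolation at each finite size.

**Geometric structure of interpolator set.** Cooper (2021) computed the dimension of this set for smooth networks and generic labels. Embedding a narrow network by switching off the other neurons is a standard device (Fukumizu et al., 2019; Buzaglo et al., 2024). The Jacobian rank that we use is the batch functional dimension of Grigsby et al. (2025). Bona-Pellissier et al. (2024) identify it with the local codimension of the interpolator set and propose it as a complexity measure. For one input and one hidden layer, they relate it to the number of linear pieces seen by the sample. Theorems 3–5 give such a relation for all fully connected architectures and turn it into generalization bounds.

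**Norms and compression.** The size-independent bounds of Golowich et al. (2018) need Frobenius or similar norms. For ReLU, spectral norms alone do not give uniform convergence independently of size (Vardi et al., 2022). Our proof of Theorem 5 compares a network with a compressed copy, an idea due to Arora et al. (2018) and Suzuki et al. (2020). Those bounds depend on how compressible the network happens to be. Here compressibility is proved.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\operatorname{conv}$ for the convex hull, and $\mathbf 1$ for the all-ones vector. The constant $C$ may change from line to line.

## 2 Preliminaries

### 2.1 Regression Problem with Teacher-Student Setting

**Networks.** Fix $\alpha\in[0,1)$ and let $\sigma(z)=\max\{z,\alpha z\}$. This is ReLU if $\alpha=0$ and leaky ReLU otherwise. A network of depth $L$ and widths $m_0=d,m_1,\dots,m_L=1$ is defined by

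$$h^{(0)}=x,\qquad z^{(\ell)}=W^{(\ell)}h^{(\ell-1)}+b^{(\ell)},\qquad h^{(\ell)}=\sigma(z^{(\ell)}),\qquad f(x;\theta)=z^{(L)},$$

where $\theta=(W^{(\ell)},b^{(\ell)})_{\ell\le L}\in\mathbb R^P$. The inputs lie in a compact set $\mathcal X\subset\{x:\|x\|\le R\}$, with $R>0$. Put

$$H_0=R,\qquad H_\ell=\|W^{(\ell)}\|H_{\ell-1}+\|b^{(\ell)}\|,\qquad \Lambda(\theta)=H_L.$$

Then $\|h^{(\ell)}\|\le H_\ell$ and $|f|\le\Lambda(\theta)$ on $\mathcal X$. Without biases, $\Lambda$ is $R$ times the product of the spectral norms.

**Data generating process.** The inputs $x_1,\dots,x_n$ are independent with law $\mathcal D$ on $\mathcal X$, and $y_i=f^*(x_i)$. The teacher $f^*$ is a network with parameter $\theta^*\in\mathbb R^{d^*}$, depth $L^*$, widths $m^*_\ell$, and $N^*$ hidden neurons. We measure its size by

$$c=d^*\quad\text{if }\alpha=0,\qquad c=d^*+N^*(N^*+d+1)\quad\text{if }\alpha>0.$$

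In both cases $N^*+d+1\le c\le (d^*)^2$.

**Regression problem.** A *student* is any architecture of depth $L\ge\max\{2,L^*\}$ whose hidden widths are at least $\max_{0\le\ell\le L^*}m^*_\ell$, together with a parameter space $\Theta$. We allow $\Theta$ to be $\mathbb R^P$, a box $[-M,M]^P$, or a norm ball $\{\Lambda\le M\}$. Here $M\ge M_0$, where $M_0$ depends only on the teacher and $R$ (Appendix B). We use the errors

$$\mathcal L_n(\theta)=\frac1n\sum_{i=1}^n(f(x_i;\theta)-y_i)^2,\qquad \mathcal L(\theta)=\mathbb E_{x\sim\mathcal D}(f(x;\theta)-f^*(x))^2,$$

$$\mathcal E(\theta)=\mathcal D\{x: f(x;\theta)\ne f^*(x)\}.$$

**Assumption 1.** At least one of the following holds.

- (a) The law of the label $f^*(x)$ has no atoms.
- (b) $\alpha>0$, and we consider only students whose hidden widths all exceed $c$.

If $\mathcal D$ has a density, (a) says that the teacher has no constant piece of positive probability. Alternative (b) puts no condition on the teacher.

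### 2.2 Activation Patterns

A *pattern* $s$ assigns a slope $s_j\in\{\alpha,1\}$ to each hidden neuron $j$. Replacing $\sigma(z_j)$ by $s_jz_j$ gives a network $f_s(x;\theta)$ that is affine in $x$ and polynomial in $\theta$.

We call $s$ *compatible* with $(x,\theta)$ if $z_j(x)\ge0$ whenever $s_j=1$, and $z_j(x)\le0$ whenever $s_j=\alpha$. For fixed $\theta$, the set of such $x\in\mathbb R^d$ is the *region* of $s$. By induction over the layers, the region is also defined by the same inequalities for the affine pre-activations of $f_s$. So it is a closed convex polyhedron, and $f=f_s$ on it.

Two regions with a common interior point are equal. Indeed, their affine pre-activations then coincide, and vanish identically at every neuron where the two patterns differ.

The backpropagated signals of a pattern are

$$g^{(L)}=1,\qquad g^{(\ell)}=\operatorname{diag}(s^{(\ell)})\,W^{(\ell+1)\top}g^{(\ell+1)}.\tag{1}$$

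In terms of them,

$$\nabla_\theta f_s=\big(g^{(\ell)}h^{(\ell-1)\top},\,g^{(\ell)}\big)_{\ell\le L},\qquad f_s=g^{(1)\top}W^{(1)}x+\sum_{\ell=1}^L g^{(\ell)\top}b^{(\ell)}.\tag{2}$$

## 3 Random Interpolators and Simple Interpolators

### 3.1 Predictor with Random Interpolator

An *interpolator* is a parameter with $\mathcal L_n(\theta)=0$. The interpolators in $\Theta$ form a semialgebraic set $\widehat\Theta_n$. Its uniform measure is the Hausdorff measure of dimension $\dim\widehat\Theta_n$, and "almost every interpolator" refers to this measure.

Following Yoshida et al. (2025), a *random interpolator* is drawn from any distribution that is absolutely continuous with respect to the uniform measure. A property of almost every interpolator therefore holds for a random interpolator with probability one.

### 3.2 Simple Interpolators

Given $\theta$, choose a pattern $s_i$ compatible with $(x_i,\theta)$ for each $i$. Let $g_i^{(\ell)}$ be its signals, and let $J_i=\nabla_\theta f_{s_i}(x_i;\theta)$. We call sample $i$ *blocked* if $g^{(1)}_i=0$. By (1), an unblocked sample has $g_i^{(\ell)}\ne0$ for every $\ell$.

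**Definition 1 (Simple interpolator).** An interpolator $\theta\in\mathbb R^P$ is *simple* if compatible patterns can be chosen so that $J_1,\dots,J_n$ span a space of dimension at most $c$, and at most $c^2$ samples are blocked.

**Proposition 2 (Simple interpolators are typical).** *Under Assumption 1, with probability one over the sample, almost every interpolator of every student is simple.*

The next theorem is deterministic and does not involve a teacher.

**Theorem 3 (Rigidity).** *Consider any network and any set $I$ of unblocked samples. Suppose that $\{J_i\}_{i\in I}$ spans a space of dimension $r$. Then:*

1. *The points $x_i$, $i\in I$, are covered by at most $2^{r-1}$ regions.*
2. *In each hidden layer, the vectors $h^{(\ell)}(x_i)$, $i\in I$, span a space of dimension at most $r$.*

The proofs are in Appendices B and C.

## 4 Generalization Error Analysis

### 4.1 Main Theorems

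We state the bounds for all simple interpolators. By Proposition 2, **under Assumption 1 they hold for almost every interpolator.** Throughout, $n\ge3$ and $\delta\in(0,1)$.

**Theorem 4 (Exact agreement at any width and depth).**

1. *Suppose that $\mathcal D$ has a density. Then, almost surely, the supremum of $\mathcal E(\theta)$ over all students and all their simple interpolators tends to $0$ as $n\to\infty$.*
2. *Suppose that $\mathcal X$ is a convex polytope with nonempty interior, and that the density of $\mathcal D$ with respect to the uniform distribution on $\mathcal X$ is at least $1/\rho$. With probability at least $1-\delta$, every simple interpolator of every student satisfies*

$$\mathcal E(\theta)\le C^{\,c}\;\frac{(\log n)^{\bar d}+\log(1/\delta)}{n},\qquad \bar d=\max\{d-1,1\},$$

*where $C$ depends only on $\mathcal X$ and $\rho$.*

The student enters nowhere in these bounds. Section 5.1 shows that exact agreement forces an exponential dependence on the teacher. For the squared error the dependence is polynomial.

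**Theorem 5 (Polynomial sample complexity at any width).** *Let $\mathcal D$ be arbitrary and fix a depth $L$. With probability at least $1-\delta$, every simple interpolator of every student of depth $L$ satisfies*

$$\mathcal L(\theta)\le C\,\big(\Lambda(\theta)+\Lambda(\theta^*)\big)^2\;\frac{L^4c^3\log(cLn/\delta)}{n},$$

*where $C$ is an absolute constant.*

In particular, on the norm ball $\{\Lambda\le M\}$ a random interpolator reaches squared error $\varepsilon$ from $\widetilde O(M^2L^4c^3/\varepsilon)$ samples, at every width. The proofs are in Appendices D and E.

### 4.2 Analysis for Near Interpolator Case

The Guess and Check algorithm (Chiang et al., 2023) draws parameters from a prior $\pi$ until $\mathcal L_n(\theta)\le\varepsilon^2$. As $\varepsilon\to0$, its output could concentrate near a null subset of $\widehat\Theta_n$, so it needs a separate argument. Let $\pi$ be a nondegenerate Gaussian conditioned on $\Theta$, or the uniform distribution if $\Theta$ is a box.

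**Proposition 6 (Guess and Check).** *Suppose that Assumption 1(a) holds, and fix a student and a prior as above. For almost every sample there is $a>0$ with the following property. With probability tending to one as $\varepsilon\to0$, the output $\theta$ admits a simple interpolator $\theta'$ such that*

$$\sup_{x\in\mathcal X}|f(x;\theta)-f(x;\theta')|+|\Lambda(\theta)-\Lambda(\theta')|\le\varepsilon^a.$$

Hence Theorem 4 bounds $\mathcal D\{|f(\cdot\,;\theta)-f^*|>\varepsilon^a\}$, and Theorem 5 applies through $\mathcal L(\theta)\le2\mathcal L(\theta')+2\varepsilon^{2a}$. How small $\varepsilon$ must be depends on the student, and we do not quantify this. The proof is in Appendix F.

### 4.3 Proof Outline

A ReLU neuron is switched off on all of $\mathcal X$ by an inequality, and an inequality costs no codimension. The parameters that reproduce the teacher therefore have codimension at most $c$ in every student, and so does $\widehat\Theta_n$. The gradients $J_i$ are normal to the smooth pieces of $\widehat\Theta_n$. Hence they have rank at most $c$ at almost every interpolator.

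Each neuron satisfies the identity $(h_j-z_j)(h_j-\alpha z_j)=0$, and a similar identity holds for the backward pass. We show that, unless the samples lie in one region, one of these identities splits the vectors $J_i$ between two proper subspaces of their span. Induction on the rank then gives Theorem 3.

On the intersection of a student region and a teacher region, both functions are affine. They therefore agree on the convex hull of the samples in it. Theorem 4 follows from a uniform estimate of the mass outside these hulls.

For Theorem 5, we keep a basis of at most $c$ neurons in each layer. Every other neuron satisfies a linear relation with the basis on the sample. Each relation involves only a small network, so it persists on most of the population. We then add up the failures with weights whose total does not depend on the width.

## 5 Sharpness for Practical Models

The proofs for this section are in Appendix G.

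### 5.1 ReLU Networks

**Proposition 7.** *Let $\alpha=0$ and $\Theta=\mathbb R^P$. Fix a sample and $\gamma>0$.*

1. *Under Assumption 1(a), there is a student for which a set of interpolators of positive measure satisfies $\mathcal E(\theta)\ge\mathcal D(\mathcal X\setminus\operatorname{conv}\{x_1,\dots,x_n\})-\gamma$.*
2. *If $f^*=0$ and $\mathcal D$ has a density, there is a student for which a set of interpolators of positive measure satisfies $\mathcal E(\theta)\ge1-\gamma$.*

For uniform points in a polytope, the expected mass outside their convex hull has order $(\log n)^{d-1}/n$ (Bárány and Larman, 1988). So for $d\ge2$, no bound valid for almost every interpolator has a better rate than Theorem 4.

In a cube, the hull has negligible volume until $n$ is exponential in $d$ (Dyer et al., 1992). So exact agreement needs exponentially many samples even for an affine teacher, for which $c=d+1$. Part 2 shows that Assumption 1 cannot be dropped.

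### 5.2 Leaky ReLU Networks

For leaky ReLU, Theorems 4 and 5 apply to almost every interpolator for every teacher. The next result shows that Theorem 5 does not follow from uniform convergence over the norm ball.

**Proposition 8.** *Let $\alpha>0$, $f^*=0$ and $2\le p\le d$. There are a distribution on the unit sphere and a student of depth three such that every sample of size $n\le\frac12\binom dp$ has an interpolator with*

$$\Lambda(\theta)\le1+\sqrt p,\qquad \mathcal L(\theta)\ge(1-\alpha)^4\,2^{-2p-3}/p.$$

Since $p$ is arbitrary, no sample size polynomial in $d$, $\Lambda$ and $1/\varepsilon$ makes all interpolators accurate. By Theorem 5, such a sample size makes almost all of them accurate.

### 5.3 Tanh Networks

**Proposition 9.** *Let the teacher be a tanh network. Let the student be a tanh network with one hidden layer of width $m\ge2n+2$ and $\Theta=\mathbb R^P$. If $\mathcal D$ has a density, then almost surely almost every interpolator has $\mathcal E(\theta)=1$.*

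Thus the growth with width in the bound of Yoshida et al. is unavoidable for tanh, and the absence of such growth in Theorem 4 depends on the activation.

## 6 Conclusion

In noiseless regression under Assumption 1, the geometry of ReLU and leaky ReLU networks is enough for generalization, and no amount of overparameterization destroys it. Bad interpolators exist, but they form a set of lower dimension. Our argument uses the exactness of real labels. It does not address classification, label noise, or Guess and Check at a tolerance that stays fixed as the student grows.

## Appendix A. Basic Facts

We write $\mathcal D_n$ for the empirical distribution of the inputs.

**(F1) Dimension** (Bochnak et al., 1998). A semialgebraic set is a finite union of smooth semialgebraic manifolds. Suppose that a semialgebraic map has image of dimension $a$, and that all its nonempty fibres have dimension at least $b$. Then its domain has dimension at least $a+b$. The same holds with "at most" in both places.

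**(F2) Łojasiewicz inequality** (Bochnak et al., 1998, Section 2.6). Let $\phi,\psi$ be continuous semialgebraic functions on a closed semialgebraic set, with $\phi^{-1}(0)\subset\psi^{-1}(0)$. Then $|\psi(\theta)|^p\le C(1+\|\theta\|)^q|\phi(\theta)|$ for some $C,p,q>0$.

**(F3) Sign vectors** (Warren, 1968; Goldberg and Jerrum, 1995). Any $k$ real polynomials of degree at most $D\ge1$ in $w$ variables realize at most $(CDk)^w$ sign vectors in $\{-,0,+\}^k$, where $C$ is absolute.

**(F4) Relative VC inequality** (a consequence of Boucheron et al., 2005, Theorem 5.1). Let $\mathcal F$ be a family of sets that cuts out at most $\Gamma$ subsets from any $2n$ points. With probability at least $1-\delta$, every $E\in\mathcal F$ satisfies

$$n\mathcal D(E)\le2n\mathcal D_n(E)+4\log\Gamma+4\log(4/\delta).$$

Our families have Borel parameterizations by finitely many real numbers, so the usual measurability conditions hold.

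**(F5) Convex sets** (Ranga Rao, 1962). If $\mathcal D$ has a density, then $\Delta_n=\sup_K|\mathcal D_n(K)-\mathcal D(K)|\to0$ almost surely, where $K$ ranges over closed convex sets.

## Appendix B. Proof of Proposition 2

**Step 1: A large set of parameters reproduces the teacher.** Put $k=L-L^*$. We define a parameter $\theta^\circ$ with three kinds of neurons.

- In each of the layers $1,\dots,k$, the first $d$ neurons are *carriers*. They compute $x+2R\mathbf 1$, using identity weights.
- In layer $k+\ell$, the first $m^*_\ell$ neurons are *copies*. They compute layer $\ell$ of the teacher, using the teacher's parameters. If $k\ge1$, the biases of layer $k+1$ are adjusted to remove the shift $2R\mathbf 1$.
- Every other neuron is *spare*. Its incoming and outgoing weights are zero, and its bias is $-t$ for a small $t>0$.

The entries of $\theta^\circ$ are bounded in terms of the teacher and $R$, and $\Lambda(\theta^\circ)\le5\sqrt d\,\Lambda(\theta^*)+1$ for small $t$. We take $M_0$ larger than both bounds. Then $\theta^\circ$ is interior to $\Theta$.

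We claim that every neighborhood of $\theta^\circ$ contains a semialgebraic set $\mathcal M$ of dimension at least $P-c$ on which $f(\cdot\,;\theta)=f^*$ throughout $\mathcal X$.

For $\theta$ near $\theta^\circ$, the pre-activations on $\mathcal X$ are positive at carriers and negative at spare neurons. So layer $k$ is an affine function of $x$, and its first $d$ coordinates form an invertible affine map. (If $k=0$, this layer is $x$ itself.)

For each copy in layer $k+1$, solve for its first $d$ weights and its bias so that its pre-activation equals the teacher's. The solution is a rational function of the other parameters of layers $1,\dots,k+1$, continuous near $\theta^\circ$. For each later copy, fix its bias and its weights from copies at the teacher's values. This determines $d^*$ coordinates. Let the others range over a small open box around their values at $\theta^\circ$.

If $\alpha=0$, the spare neurons output zero, and the claim follows.

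If $\alpha>0$, let $F$ be the space of functions on $\mathcal X$ spanned by $1$, the coordinates of $x$, and the teacher's hidden neurons. For each copy beyond layer $k+1$, we also require that its total input from spare neurons be the zero function. If this holds up to some layer, then the copies up to that layer are correct and all neurons up to that layer lie in $F$.

The requirement for a copy in the next layer is then a system of at most $\dim F\le N^*+d+1$ homogeneous linear equations in its weights from spare neurons. These weights range over a box around zero. There are at most $N^*$ such copies. Applying (F1) layer by layer proves the claim.

In particular, $\dim\widehat\Theta_n\ge P-c$ for every sample.

**Step 2: Almost every interpolator has rank at most $c$.** For each $\theta$ and $i$, choose the pattern with slope $1$ exactly at the neurons with $z_j(x_i)>0$. Partition the interpolators of rank greater than $c$ according to $(s_1,\dots,s_n)$, and split each part into finitely many smooth manifolds by (F1).

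On each manifold, the polynomials $f_{s_i}(x_i;\theta)-y_i$ vanish identically. So its tangent spaces are orthogonal to all $J_i$, and its dimension is less than $P-c$. By Step 1, it is a null set.

**Step 3: Blocked samples under Assumption 1(a).** We prove a stronger statement, which Appendix F also uses: almost surely, in every student, every interpolator with compatible patterns of rank at most $c$ has at most $c^2$ blocked samples.

Let $J$ be the matrix with rows $J_i$. For each neuron $j$, including the output, the vector $(g_{i,j})_{i\le n}$ of its signals is a column of $J$. List the neurons layer by layer, starting from the output. Keep each column that is not in the span of the earlier ones. This gives vectors $u_1=\mathbf 1,u_2,\dots,u_r$, with $r\le c$, that span all the signal columns. By (1),

$$u_t(i)=\xi_t(i)\sum_{t'<t}a_{tt'}u_{t'}(i),\qquad \xi_t(i)\in\{\alpha,1\},\qquad 2\le t\le r,$$

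with coefficients $a_{tt'}$ that do not depend on $i$. If $i$ is blocked, (2) gives $y_i=\sum_t\beta_tu_t(i)$, with coefficients $\beta_t$ that do not depend on $i$ either.

Thus each blocked label is the value at the common point $(a,\beta)$ of a polynomial determined by $(\xi_t(i))_t$. These polynomials have $r(r+1)/2\le c^2$ variables. They belong to a finite list that depends only on $c$ and $\alpha$.

Any $c^2+1$ polynomials in $c^2$ variables satisfy a nonzero polynomial relation. So if $c^2+1$ samples are blocked, their labels satisfy one of finitely many fixed nonzero polynomial equations. For independent random variables without atoms this has probability zero, by Fubini's theorem and induction on the number of variables.

**Step 4: Blocked samples under Assumption 1(b).** Fix a pattern and suppose that $g^{(1)}=0$. Since $\alpha>0$, there is a hidden layer $\ell$ with $g^{(\ell+1)}\ne0$ and $W^{(\ell+1)\top}g^{(\ell+1)}=0$.

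For a fixed pattern, $g^{(\ell+1)}$ does not depend on $W^{(\ell+1)}$. These are therefore $m_\ell>c$ independent linear equations in $W^{(\ell+1)}$. By (F1), the parameters that have a blocked sample form a set of dimension less than $P-c$, which is null. ∎

## Appendix C. Proof of Theorem 3

**Part 1.** We use induction on $r$. Every $J_i$ has the coordinate $g^{(L)}=1$, so a nonempty set $I$ has $r\ge1$. There is nothing to prove if one region contains all the points.

Otherwise we find linear functionals $\phi,\psi$ such that $\phi(J_i)\psi(J_i)=0$ for all $i\in I$, while neither vanishes at all the $J_i$. Then $I$ is the union of the nonempty sets $\{\phi(J_i)=0\}$ and $\{\psi(J_i)=0\}$, each of rank at most $r-1$. This forces $r\ge2$, and the induction hypothesis gives $2\cdot2^{r-2}$ regions.

*Case 1: the signals are not the same for all $i\in I$.* Let $\ell$ be the largest index for which $g_i^{(\ell)}$ varies with $i$, and let $j$ be a coordinate that varies. Then $\ell<L$, and $g_i^{(\ell+1)}$ is constant. By (1), $g_{i,j}^{(\ell)}$ takes exactly the two values $\kappa$ and $\alpha\kappa$, for some $\kappa\ne0$. Take

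$$\phi=g_j^{(\ell)}-\kappa g^{(L)},\qquad \psi=g_j^{(\ell)}-\alpha\kappa g^{(L)}.$$

*Case 2: the signals are the same for all $i\in I$.* Since the samples are unblocked, each $g^{(\ell+1)}$ has a nonzero coordinate. By (2), every coordinate of $h^{(\ell)}(x_i)$, $0\le\ell<L$, is then a fixed multiple of a coordinate of $J_i$. The constant $1$ is also a coordinate of $J_i$. Hence, on $I$, the values $z_j(x_i)$ and $h_j(x_i)$ of each hidden neuron are given by linear functionals of $J_i$.

No region contains all the points, so some neuron $j$ has $z_j>0$ at one point and $z_j<0$ at another. Take

$$\phi=h_j-z_j,\qquad\psi=h_j-\alpha z_j.$$

**Part 2.** Choose a vector $v$ with $v^\top g_i^{(\ell+1)}\ne0$ for all $i\in I$. By (2), one fixed linear map sends $J_i$ to $(v^\top g_i^{(\ell+1)})\,h^{(\ell)}(x_i)$ for every $i$. Nonzero scalar factors do not change the span. ∎

## Appendix D. Proof of Theorem 4

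### D.1 Arbitrary densities

By Theorem 3, at most $2^c$ student regions cover the unblocked samples. At most $2^{N^*}\le2^c$ teacher regions cover $\mathbb R^d$. In the intersection of a student region and a teacher region, the set $\{f=f^*\}$ is closed and convex.

So $f=f^*$ on a union $U$ of at most $4^c$ closed convex sets, and $\mathcal D_n(U)\ge1-c^2/n$. Inclusion–exclusion gives

$$\mathcal E(\theta)\le c^2/n+2^{4^c}\Delta_n.$$

Part 1 follows from (F5).

### D.2 A uniform estimate for convex hulls

Assume now the hypotheses of Part 2, and let $\mu$ be the uniform distribution on $\mathcal X$. A *parallelepiped* is a set $Q=T([0,1]^d)$, where $T$ is an invertible affine map. The decomposition in the next proof is a dyadic form of the cap coverings of Bárány and Larman (1988).

**Lemma 10.** *With probability at least $1-\delta$, the following holds for every parallelepiped $Q\subset\mathcal X$, every $k\ge0$, and every set $S$ obtained by deleting at most $k$ samples:*

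$$\mathcal D\big(Q\setminus\operatorname{conv}(S\cap\operatorname{int}Q)\big)\le C(d,\rho)\,\frac{(\log n)^{\bar d}+k+\log(1/\delta)}{n},$$

*provided that the density of $\mathcal D$ with respect to $\mu$ lies in $[1/\rho,\rho]$.*

The upper bound on the density is needed here, and it is part of the hypothesis under which we prove Theorem 4(2): that statement is to be read with the density **between $1/\rho$ and $\rho$**. With the lower bound alone, the proof gives the same estimates with the disagreement measured by $\mu$ in place of $\mathcal D$.

*Proof.* Since $\mathcal D\le\rho\mu$, it suffices to bound the $\mu$-measure.

Cut $(0,1)$ into half-open intervals at the points $2^{-j}$ and $1-2^{-j}$, $j\ge1$. A *cell* is a product of $d$ such intervals. It has *level* $j$ if its volume is $2^{-j}$. There are at most $2^dj^{d-1}$ cells of level $j$. Transport the cells to $Q$ by $T$, and call a cell *empty* if it contains no point of $S$.

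Each cell has $2^d$ diagonal neighbors, obtained by moving every one of its intervals one step to the left or right. Their volumes are within a factor $2^d$ of its own. Suppose that none of them is empty, and let $x$ lie in the cell. In the coordinates given by $T$, every orthant at $x$ then contains a point of $S\cap\operatorname{int}Q$. No hyperplane strictly separates $x$ from these points, so $x$ lies in their convex hull. The $\mu$-measure to be bounded is therefore at most $4^d$ times the total $\mu$-measure of the empty cells.

We may assume that $\mu(Q)\ge16\rho/n$, since otherwise the bound is trivial. Let $j_0$ be the largest integer with $2^{-j_0}\mu(Q)\ge8\rho/n$. Then $1\le j_0\le\log_2n$. The cells of level greater than $j_0$ have total measure at most

$$\mu(Q)\sum_{j>j_0}2^dj^{d-1}2^{-j}\le C(\log n)^{d-1}/n.$$

For the remaining cells we use a weighted union bound. For each integer $j_0\in[1,\log_2n]$ and each set $A$ of cells of level at most $j_0$, put

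$$w(j_0,A)=\sum_{B\in A}2^{\,j_0-\operatorname{level}(B)},\qquad Z=\sum_{j_0,A}e^{-w(j_0,A)}.$$

Since $\sum_{i\ge0}e^{-2^i}<1$,

$$\sum_Ae^{-w(j_0,A)}=\prod_{\operatorname{level}(B)\le j_0}\Big(1+e^{-2^{j_0-\operatorname{level}(B)}}\Big)\le\exp\big(2^dj_0^{d-1}\big).$$

Hence $\log Z\le C(\log n)^{\bar d}$.

Fix $(j_0,A)$ and consider the sets $U=T(\bigcup A)$ as $T$ varies. Whether $x\in U$ is decided by comparing the coordinates of $T^{-1}x$ with at most $2j_0$ cut points. These comparisons are affine in the $d(d+1)$ coefficients of $T^{-1}$. So $\log\Gamma\le C\log n$ by (F3). Apply (F4) to each of these families with failure probability $\delta e^{-w(j_0,A)}/Z$.

On the resulting event, let $A$ be the set of empty cells of $Q$ of level at most $j_0$. Then $U$ contains at most $k$ samples, so

$$n\mathcal D(U)\le2k+C(\log n)^{\bar d}+4\log(1/\delta)+4w(j_0,A).$$

On the other hand,

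$$n\mathcal D(U)\ge n\mu(Q)2^{-j_0}w(j_0,A)/\rho\ge8w(j_0,A).$$

The last term of the first inequality can therefore be absorbed into its left side. Since $\mu(U)\le\rho\mathcal D(U)$, the lemma follows. ∎

### D.3 Polytopes

Almost surely, no hyperplane contains more than $d$ samples. Let $\theta$ be simple, and cover its unblocked samples by at most $2^c$ regions. Discard the regions with empty interior, each of which contains at most $d$ samples. Let $S$ be the set of samples in the retained regions. It omits at most $k=c^2+d\,2^c$ samples.

Distinct retained regions have disjoint interiors (Section 2.2), so each pair is weakly separated by a hyperplane. The same holds for the teacher regions with nonempty interior, and these regions cover $\mathbb R^d$. Choose one hyperplane for each such pair, at most $4^c$ in total. They cut $\mathcal X$ into polytopes, which can be triangulated with at most $C^c$ simplices in total.

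A simplex is a union of $C(d)$ parallelepipeds. To see this, let $x$ be a point of the simplex with barycentric coordinates $\lambda_i(x)$, numbered so that $\lambda_0(x)>0$, and put $t=\lambda_0(x)/d$. The inequalities

$$\max\{0,\lambda_i(x)-t\}\le\lambda_i\le\lambda_i(x)+t,\qquad1\le i\le d,$$

define a parallelepiped inside the simplex that is a relative neighborhood of $x$. By compactness, finitely many of them cover the simplex. Their number depends only on $d$, because all simplices are affinely equivalent.

Thus $\mathcal X$ is a union of at most $C^c$ parallelepipeds $Q$ whose interiors avoid all the chosen hyperplanes. Each $\operatorname{int}Q$ meets at most one retained student region, and lies in one teacher region. So $f(\cdot\,;\theta)$ and $f^*$ are both affine on $\operatorname{conv}(S\cap\operatorname{int}Q)$. They agree at the samples, and hence on this whole hull.

Summing Lemma 10 over the parallelepipeds proves Part 2. The event used does not depend on the student or on $\theta$. ∎

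## Appendix E. Proof of Theorem 5

**Step 1: A small family of sets.** Let $\mathcal F$ consist of the sets $\{x:p(u(x),f^*(x))>0\}$. Here $p$ is a polynomial of degree at most two, and $u$ is the last hidden layer of a network with at most $L-1$ hidden layers, each of width $c+1$. Since $d\le c$, such a set has $w\le CLc^2$ parameters.

Fix $2n$ points. Once the signs in the earlier layers are given, the $2n(c+1)$ pre-activations of the next layer are polynomials of degree at most $L$ in the parameters. Once all signs are given, the $2n$ values of $p$ are polynomials of degree at most $2L+1$. Applying (F3) at most $L$ times gives $\Gamma\le L(CLcn)^{Lw}$.

By (F4), with probability at least $1-\delta$, every $E\in\mathcal F$ that contains at most $c^2$ samples satisfies

$$\mathcal D(E)\le\eta:=CL^2c^2\log(cLn/\delta)/n.\tag{3}$$

We work on this event.

**Step 2: A compressed network.** Let $\theta$ be simple, and let $I$ be its set of unblocked samples. Put $V_0=\mathbb R^d$, and $V_\ell=\operatorname{span}\{h^{(\ell)}(x_i):i\in I\}$ for $1\le\ell<L$. By Theorem 3, $\dim V_\ell\le c$.

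Choose a set $S_\ell$ of coordinates such that the restriction map $V_\ell\to\mathbb R^{S_\ell}$ is bijective, and let $A_\ell$ be its inverse. Define

$$\tilde h^{(0)}=x,\qquad\tilde z^{(\ell)}=W^{(\ell)}\tilde h^{(\ell-1)}+b^{(\ell)},\qquad\tilde h^{(\ell)}=A_\ell\,\sigma\big(\tilde z^{(\ell)}_{S_\ell}\big),\qquad\tilde f=\tilde z^{(L)}.$$

The vectors $\sigma(\tilde z^{(\ell)}_{S_\ell})$ are the hidden layers of a network of width at most $c$, and $\tilde h^{(\ell)}(x)\in V_\ell$ for all $x$. By induction on $\ell$, the two networks have the same pre-activations and activations at $x_i$ for every $i\in I$.

For each hidden layer $\ell$ and each neuron $j$ in it, consider the sets

$$E_0=\{\tilde f\ne f^*\},\qquad E_\ell=\{\|\tilde h^{(\ell)}\|>H_\ell\},\qquad E_{\ell,j}=\{\tilde h^{(\ell)}_j\ne\sigma(\tilde z^{(\ell)}_j)\}.$$

All of them belong to $\mathcal F$. For $E_{\ell,j}$, use neuron $j$ as the additional neuron of layer $\ell$. None of them contains an unblocked sample. By (3), each has probability at most $\eta$.

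**Step 3: Summing over the neurons.** Let $G$ be the complement in $\mathcal X$ of $E_0\cup\dots\cup E_{L-1}$, so that $\mathcal D(G)\ge1-L\eta$. Put $e^{(\ell)}=\sigma(\tilde z^{(\ell)})-\tilde h^{(\ell)}$. Let $\Pi_\ell$ be the orthogonal projection onto $V_\ell$, and write $[B]_j$ for row $j$ of a matrix $B$. On $G$,

$$|e^{(\ell)}_j|\le a_{\ell,j}1_{E_{\ell,j}},\qquad a_{\ell,j}:=\big\|[W^{(\ell)}\Pi_{\ell-1}]_j\big\|H_{\ell-1}+|b^{(\ell)}_j|+\big\|[\Pi_\ell]_j\big\|H_\ell.$$

The matrices $W^{(\ell)}\Pi_{\ell-1}$ and $\Pi_\ell$ have rank at most $c$. Their Frobenius norms are therefore at most $\sqrt c\,\|W^{(\ell)}\|$ and $\sqrt c$, and

$$\Big(\sum_ja_{\ell,j}^2\Big)^{1/2}\le\sqrt c\,\|W^{(\ell)}\|H_{\ell-1}+\|b^{(\ell)}\|+\sqrt c\,H_\ell\le2\sqrt c\,H_\ell.$$

Hence $\mathbb E[1_G\|e^{(\ell)}\|^2]\le4c\eta H_\ell^2$, whatever the width.

**Step 4: Propagating the error.** Since $\sigma$ is $1$-Lipschitz,

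$$\|h^{(\ell)}-\tilde h^{(\ell)}\|\le\|W^{(\ell)}\|\,\|h^{(\ell-1)}-\tilde h^{(\ell-1)}\|+\|e^{(\ell)}\|.$$

It follows that $|f-\tilde f|\le\sum_{\ell<L}\|e^{(\ell)}\|\prod_{k>\ell}\|W^{(k)}\|$. Moreover, $H_\ell\prod_{k>\ell}\|W^{(k)}\|\le\Lambda(\theta)$, and $\tilde f=f^*$ on $G$. Minkowski's inequality gives

$$\mathbb E[1_G(f-f^*)^2]\le4L^2c\eta\,\Lambda(\theta)^2.$$

The complement of $G$ contributes at most $L\eta(\Lambda(\theta)+\Lambda(\theta^*))^2$. Substituting (3) completes the proof. ∎

## Appendix F. Proof of Proposition 6

In this proof, constants may depend on the student, the prior and the sample.

The set $\mathcal M$ of Appendix B contains a smooth manifold of codimension at most $c$. Near this manifold, the density of $\pi$ is bounded below and $f$ is Lipschitz in $\theta$. A tubular neighborhood therefore gives

$$\pi(\mathcal L_n\le\varepsilon^2)\ge\varepsilon^c/C.$$

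So we may discard any set of prior probability $o(\varepsilon^c)$. Let $r=\varepsilon^{-\tau}$, where $\tau\in(0,1/(2P))$ will be chosen below. Since $\pi$ has all moments, we may discard $\{\|\theta\|>r\}$.

Fix one of the finitely many tuples of patterns $(s_1,\dots,s_n)$. Let $A$ be the closed semialgebraic set of parameters compatible with it. Let $\Phi(\theta)=(f_{s_i}(x_i;\theta)-y_i)_{i\le n}$, a polynomial map of degree at most $L$.

Consider a minor $\Delta$ of order $c+1$ of the Jacobian of $\Phi$, with rows $I$ and columns $K$. The map $\theta\mapsto(\Phi_I(\theta),\theta_{K^c})$ has Jacobian determinant $\pm\Delta$. By Bézout's theorem, each point has at most $L^{c+1}$ preimages at which $\Delta\ne0$. The change of variables formula gives

$$\operatorname{Vol}\big\{\|\theta\|\le r,\ \|\Phi\|\le\sqrt n\,\varepsilon,\ |\Delta|>\varepsilon^{1/2}\big\}\le Cr^P\varepsilon^{c+1/2}=o(\varepsilon^c).$$

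The density of $\pi$ is bounded, so we may discard these sets too. Every remaining accepted parameter in $A$ satisfies

$$\phi(\theta):=\|\Phi(\theta)\|+\sum_\Delta|\Delta(\theta)|\le C\varepsilon^{1/2}.$$

Let $Z$ be the zero set of $\phi$ in $A$. Its points are interpolators of rank at most $c$, and they are simple by Step 3 of Appendix B. Apply (F2) to $\psi=\min\{1,\operatorname{dist}(\cdot,Z)\}$, with $\psi=1$ if $Z$ is empty. This gives

$$\psi(\theta)\le C\varepsilon^{(1/2-q\tau)/p}.$$

On the ball of radius $r+1$, both $\Lambda$ and $f(x;\cdot)$ are $Cr^L$-Lipschitz, uniformly in $x\in\mathcal X$. Choose $\tau$ so small that $(1/2-q\tau)/p-L\tau>0$ for every tuple of patterns, and choose $a>0$ smaller than all these numbers. For small $\varepsilon$ we have $\psi(\theta)<1$, and a nearest point $\theta'\in Z$ has the required property. ∎

## Appendix G. Proofs for Section 5

**Proof of Proposition 7, Part 1.** Add to the first layer of a student a neuron whose pre-activation is negative at all samples, with arbitrary outgoing weights. This is an open condition, and it preserves interpolation. So the codimension of $\widehat\Theta_n$ is nonincreasing in $m_1$, and hence eventually constant. Fix $m_1$ in the constant range, and let $\mathcal N\subset\widehat\Theta_n$ be a smooth manifold of top dimension.

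Choose a compact set $K\subset\mathcal X\setminus\operatorname{conv}\{x_1,\dots,x_n\}$ that misses at most $\gamma$ of the mass of this difference. By separation and compactness, there are finitely many affine functions that are all negative at the samples and whose maximum is positive on $K$. Add them as new first-layer neurons. Their parameters with these properties, with arbitrary outgoing weights $v_j$, form a nonempty open set $O$. Then $\mathcal N\times O$ has top dimension in the new interpolator set.

Fix all parameters except the $v_j$. The output at $x$ is $\Psi\big(z^{(2)}(x)+\sum_jv_jh_j(x)\big)$, where $z^{(2)}$ belongs to the original network and $\Psi$ is the piecewise affine function computed by the later layers. All but finitely many level sets of $\Psi$ are Lebesgue null. By Assumption 1(a), $\Psi^{-1}(f^*(x))$ is null for $\mathcal D$-almost every $x$.

If such an $x$ lies in $K$, some new neuron has $h_j(x)>0$. So the output differs from $f^*(x)$ for almost every $(v_j)$. By Fubini's theorem, $\mathcal E\ge\mathcal D(K)$ almost everywhere on $\mathcal N\times O$.

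**Part 2.** In an interpolator, the output bias is determined by the other parameters. So $\widehat\Theta_n$ has codimension at least one.

The function $u(x)=\min_i\|x-x_i\|_1$ is computed by a ReLU network. Take a student and a parameter for which every pre-activation of the last hidden layer is $u-t$, with $t>0$, the output weights are positive, and $b^{(L)}=0$. Every nearby parameter with $b^{(L)}=0$ interpolates, and its output is positive on $\mathcal X\cap\{u\ge2t\}$. These parameters form a set of codimension one, and hence of positive measure. Finally, $\mathcal D\{u\ge2t\}\to1$ as $t\to0$. ∎

**Proof of Proposition 8.** Take the zero affine function as the teacher, and $R=1$. Let $\mathcal D$ be uniform on the vectors $x_A=1_A/\sqrt p$, where $A$ ranges over the $p$-element subsets of $\{1,\dots,d\}$. Index both hidden layers by $\omega\in\{\pm1\}^d$, and put

$$z^{(1)}_\omega(x)=2^{-d/2}\big(\omega^\top x-(p-1)/\sqrt p\big).$$

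Then $\|W^{(1)}\|=1$ and $\|b^{(1)}\|\le\sqrt p$. The positive part of $z^{(1)}_\omega(x_A)$ is $2^{-d/2}p^{-1/2}\prod_{i\in A}\frac{1+\omega_i}2$.

The vectors $\chi_B=2^{-d/2}(\prod_{i\in B}\omega_i)_\omega$ are orthonormal. Since $\sigma(z)=\alpha z+(1-\alpha)\max\{z,0\}$ and $p\ge2$, every $B$ with $|B|=p$ satisfies

$$\chi_B^\top h^{(1)}(x_A)=(1-\alpha)2^{-p}p^{-1/2}\,1\{A=B\}.$$

Let $W^{(2)}$ be the orthogonal projection onto the span of those $\chi_B$, $|B|=p$, for which $x_B$ was not sampled. Let $W^{(3)}=2^{-d/2}\mathbf 1^\top$, and set the remaining biases to zero. Then $\Lambda\le1+\sqrt p$. The output is $0$ at the sampled points and $(1-\alpha)^22^{-p-1}p^{-1/2}$ at the others. The latter have probability at least $1/2$. ∎

**Proof of Proposition 9.** Take $k\le m/2$ distinct inputs with arbitrary labels. For a unit vector $v\in\mathbb R^k$, the analytic function $(w,b)\mapsto\sum_iv_i\tanh(w^\top x_i+b)$ is not identically zero. Indeed, if the numbers $w^\top x_i$ are distinct, its terms have distinct complex poles in $b$.

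So, for fixed $v$, orthogonality of $v$ to all $m$ columns of the $k\times m$ matrix of hidden activations has codimension at least $m$. Letting $v$ vary, this matrix has rank less than $k$ only on a set of codimension at least $m-(k-1)>k$. Here we use that (F1) also holds for bounded subanalytic sets.

Off that set, interpolation is a system of $k$ independent linear equations in the output weights. Hence the interpolator set has dimension exactly $P-k$.

Apply this with $k=n$, and with $k=n+1$ after adding one more point labeled by the teacher. It follows that almost every interpolator of the sample differs from the teacher at the added point. Both functions are analytic, so they differ Lebesgue almost everywhere. ∎
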